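# How Many Substructures Does a Universal Graph Substructure Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Substructure Networks (GSNs) supply a message passing network with vertex or edge orbit counts for a chosen collection of patterns. These are matched either as subgraphs (*motifs*) or as induced subgraphs (*graphlets*), and the two options were reported to perform similarly in practice. We ask how large the collection must be for a GSN to distinguish all graphs with at most $n$ vertices, and find that the options are far apart. The smallest such collection has $2^{(1/8+o(1))n^2}$ graphlets, but only $2^{\Theta(n\log n)}$ motifs. Both results are unconditional, and hold for the vertex and edge variants alike. We also show that no proper hereditary class of patterns yields a universal GSN, even if all its members, of every size, are counted in both ways. In particular, a single pair of connected graphs defeats all paths, trees, cycles and cliques at once.

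## 1 Introduction

Message passing neural networks cannot separate graphs that the Weisfeiler-Leman (WL) test deems equivalent [2, 3]. The Graph Substructure Networks of Bouritsas, Frasca, Zafeiriou and Bronstein [1] overcome this limit by telling each vertex (GSN-v) or edge (GSN-e) how often it plays each role in each pattern of a collection $\mathcal H$. The expressivity of the model then depends on the choice of $\mathcal H$.

The sufficient condition for universality in [1, Corollary 3.2] assumes the Reconstruction Conjecture and uses all $2^{(1/2-o(1))n^2}$ graphs on $n-1$ vertices. The experiments use short initial segments of four families: paths, trees, cycles and cliques. This leaves three questions. (a) Does one of these families become universal when the size of its members is unrestricted? (b) How many patterns does universality require if they are chosen optimally? (c) Does it matter whether they are motifs or graphlets?

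We answer all three. The answer to (a) is negative for every family that excludes some induced subgraph (Theorem 3.1). For (b) and (c), the optimal numbers are

$$2^{(1/8+o(1))n^2}\ \text{ graphlets (Theorem 3.3)},\qquad 2^{\Theta(n\log n)}\ \text{ motifs (Theorem 3.5)}.$$

Thus the number of graphlets needed is roughly the fourth root of the number of all graphs. The lower bounds use connected input graphs and allow arbitrary depth, with vertex and edge features together. The upper bounds use only graph-level counts. At this scale, therefore, orbits and message passing save nothing, while the matching rule changes the order of the exponent.

## 2 Preliminaries

Graphs are finite, simple and undirected, and carry no input features. Logarithms are binary and $[n]=\{1,\dots,n\}$. An *arc* is an ordered pair of adjacent vertices.

### 2.1 Motifs, graphlets & universality

A *pattern* is a connected graph $H$, declared to be a motif or a graphlet. Its *occurrences* in $G$ are the subgraphs, respectively the induced subgraphs, isomorphic to $H$. For each vertex orbit of $\mathrm{Aut}(H)$, a feature at $v$ counts the occurrences in which $v$ lies in that orbit. Arc features are defined likewise.

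A GSN updates the state of each vertex from the multiset of states and features in its neighbourhood, and outputs a function of the multiset of final states. A collection $\mathcal H$ *separates* two graphs if some GSN using $\mathcal H$ gives them different outputs. It is *$n$-universal* if it separates every two non-isomorphic graphs with at most $n$ vertices. Let $N_{\rm gl}(n)$ and $N_{\rm mo}(n)$ be the least sizes of $n$-universal collections of graphlets and of motifs. All our bounds hold whether these are defined with GSN-v or GSN-e.

A sum readout recovers the number of vertices and the number of occurrences of each pattern. For upper bounds it therefore suffices to find, for each non-isomorphic pair of equal order, a pattern with different numbers of occurrences.

### 2.2 Two tools

Let $G,G'$ have the same vertex set, and let $\Gamma$ be a group of common automorphisms. Call its orbits *fibres*. The pair is *matched* if, for each ordered pair of fibres, both graphs have equally many arcs from the first to the second, and $\Gamma$ is transitive on these arcs in each graph. A *site* is a fibre or an ordered pair of fibres joined by arcs. The *total* of a feature at a site is its sum over the corresponding vertices or arcs.

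**Lemma 2.1.** *If all totals agree in a matched pair, then no GSN separates it.*

*Proof.* Features are $\Gamma$-invariant, so they are constant on each site, with the same value in both graphs. The number of neighbours of a vertex in a given fibre depends only on the two fibres, and is the same in both graphs. By induction on the layers, the state of a vertex depends only on its fibre, and is the same in both graphs. ∎

The second tool is the counting argument of Müller [4].

**Lemma 2.2.** *Let $\nu$ be a real function on the subsets of a finite set, nonzero on exactly $s\ge1$ of them. Then $\hat\nu(A):=\sum_{B\supseteq A}\nu(B)\neq0$ for some $A$ with $|A|\le\log s$.*

*Proof.* A maximal set in the support has $\hat\nu\ne0$. Take a minimal $A$ with $\hat\nu(A)\ne0$. For each $A_0\subseteq A$, inclusion–exclusion gives $\sum_{B\cap A=A_0}\nu(B)=\pm\hat\nu(A)\ne0$. Hence $s\ge2^{|A|}$. ∎

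## 3 Universal Substructure Collections

### 3.1 Which families are universal?

A long path in a graph visits many vertices and must avoid itself, so its counts carry global information. One might hope that a sufficiently rich sparse family determines the graph. This is true of homomorphism counts, where 2-degenerate patterns suffice [8]. It fails for GSNs.

**Theorem 3.1.** *For every graph $F$ there are connected non-isomorphic graphs $G,G'$ that are not separated by the collection of all motifs and all graphlets with no induced copy of $F$.*

**Corollary 3.2.** *If a class of graphs is closed under induced subgraphs and its connected members are $n$-universal for every $n$, then it contains all graphs.*

Taking $F$ to be a triangle with a pendant edge rules out the four families of [1] simultaneously. Other choices rule out all planar, bipartite, bounded-degeneracy or $K_t$-free patterns.

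The proof (Appendices A.1–A.2) places a copy of $F$ beside a copy of each of its proper subgraphs. A gadget reads the parity of an ordering of these copies, and $G,G'$ differ by one parity. An occurrence that misses part of $F$ cannot tell it from one of the smaller copies, and exchanging the two reverses the parity.

### 3.2 How many graphlets are needed?

**Theorem 3.3.** $\quad\dfrac{n^2}{8}-O\Big(\dfrac{n^2}{\log n}\Big)\le\log N_{\rm gl}(n)\le\dfrac{n^2}{8}+O(n^{9/5}).$

*Proof of the lower bound.* We overlay an arbitrary graph on a parity construction in the style of Cai, Fürer and Immerman [6]. Let $n$ be large, $r=\lfloor\frac12\log n\rfloor\ge3$ and $\lambda=\lfloor(n-2^r)/(2r)\rfloor$. Join two poles $a,b$ by $r$ internally disjoint paths, each with $\lambda$ inner vertices. Add any set $J$ of edges between inner vertices of different paths, and call the result $Q$.

Let $\Gamma\le\mathbb F_2^r$ consist of the vectors of even weight. To form $G_J$, replace each pole by a copy of $\Gamma$ and each inner vertex by a copy of $\mathbb F_2$. Place edges as follows.

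- Between consecutive inner vertices of a path, join equal elements.
- Between a pole and its neighbour on path $i$, join $z$ to $z_i$.
- Above an edge of $J$, place all four edges.

The graph $G'_J$ differs only at pole $b$ on path 1, where $z$ is joined to $z_1+1$. Both graphs have at most $n$ vertices. They are connected, since every vertex can reach the copy of $\Gamma$ at $a$, and two vectors there that differ in exactly two coordinates share a neighbour. The group $\Gamma$ acts on both by translation. It projects onto any two coordinates, so the pair is matched.

To see that $G_J\not\simeq G'_J$, we count homomorphisms from $Q$, as in [9]. Each projects to a homomorphism $h:Q\to Q$. The lifts of $h$ to $G_J$ are the solutions of a homogeneous linear system over $\mathbb F_2$. The lifts to $G'_J$ solve a system with the same coefficient matrix, so there are no more of them. The identity has no lift to $G'_J$, as its two pole vectors would differ in exactly one coordinate. Thus $\hom(Q,G_J)>\hom(Q,G'_J)$.

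Now delete the fibre of an inner vertex $x$ on path $i$. Adding 1 on the inner fibres between $x$ and $b$, and adding $e_1+e_i$ at $b$, is a fibre-preserving isomorphism between the remaining graphs. Group occurrences by the set of fibres they meet. Each group that misses an inner fibre contributes equally to all totals in the two graphs.

By Lemma 2.1, an $n$-universal $\mathcal H$ must contain a graphlet $H$ with an occurrence, in $G_J$ or $G'_J$, that meets every inner fibre. Choose one vertex of that occurrence in each inner fibre. The occurrence is induced, so $J$ is determined by $H$ and a map from the inner vertices of $Q$ to $V(H)$. Hence
$$|\mathcal H|\,n^n\ge2^{\binom r2\lambda^2},$$
and $\binom r2\lambda^2=n^2/8-O(n^2/\log n)$. ∎

**Why one eighth is enough.** The graphlets above encode an arbitrary graph on about $n/2$ vertices. The next lemma explains why no construction can force more. For a vertex-coloured graph $X$ and a set $T$ of colours, let $X[T]$ be the subgraph induced by the vertices with these colours. Isomorphisms preserve colours.

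**Lemma 3.4.** *Let $\Sigma$ be a family of $M\ge1$ coloured graphs, each with at most $n$ vertices. There are $X\in\Sigma$ and a set $T$ of at most $n/2+\log M$ colours such that every $Y\in\Sigma$ with $Y[T]\simeq X[T]$ satisfies $Y\simeq X$.*

*Proof.* We maintain a subfamily of *survivors*. To *test* a quantity that is not constant on them, keep only those with a least frequent value. Each test at least halves the subfamily.

First test sizes of colour classes until all survivors have the same number $k_\tau$ of vertices of each colour $\tau$. Let $T_1$ be the set of tested colours.

Next maintain a list of named *cells*, initially the nonempty colour classes. Each name denotes a set of the same size in every survivor. Repeatedly choose an ordered pair $(S,C)$ of distinct current cells, not chosen before, with $|S|=1$. Let $d$ be the number of neighbours in $C$ of the vertex in $S$.

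- If $d$ is not constant, test it and *mark* the colours of $S$ and $C$.
- If now $0<d<|C|$, split $C$ into the neighbours and non-neighbours of $S$. Draw an arrow from the colour of $C$ to that of $S$.

Stop when no pair remains, and let $X$ be any survivor. If this stage made $m$ tests, then $|T_1|+m\le\log M$.

Let $U$ be the set of colours containing a final cell of size at least two. Let $T_2$ be the closure of $U$ and the marked colours under following arrows. At most $k_\tau-1$ arrows leave $\tau$, and at most $k_\tau-2$ if $\tau\in U$. Therefore
$$|T_2|\le 2m+|U|+\Big(\sum_{\tau\in T_2}(k_\tau-1)-|U|\Big)\le2m+n-|T_2|.$$
So $T=T_1\cup T_2$ has at most $n/2+\log M$ elements.

Let $f:X[T]\to Y[T]$ be an isomorphism. Then $Y$ passes the size tests. By induction on the later steps, $Y$ survives, and $f$ respects the names of all cells with colours in $T_2$. Indeed, every test involves two such cells, and such a cell is split only by another one.

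Map the final non-singleton cells of $X$ by $f$, and the singleton cells according to their names. Adjacency between vertices of non-singleton cells is preserved by $f$. Each singleton cell is completely joined or not joined at all to each other final cell, in the same way in $X$ and $Y$. The map is thus an isomorphism. ∎

Appendix A.3 deduces the upper bound in Theorem 3.3. We colour vertices by their adjacency to a few roots, chosen so that one vertex per colour almost determines the graph. Keeping about $n/2$ colours then leaves a graphlet that can be described in about $\binom{n/2}{2}$ bits.

### 3.3 How many motifs are needed?

A motif may ignore the overlay $J$, so the preceding lower bound does not apply. Lemma 2.2, applied to the labelled copies of two graphs, shows that motifs with $\log n!+1$ edges suffice. This gives $2^{O(n\log^2n)}$ motifs. The correct exponent is smaller.

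**Theorem 3.5.** $\quad\log N_{\rm mo}(n)=\Theta(n\log n).$

For the lower bound (Appendix A.2), many constant-size copies of the gadget behind Theorem 3.1 force a separating motif to contain almost all of a prescribed sparse graph. For the upper bound (Appendix A.4), we still inspect $O(n\log n)$ vertex pairs, but choose them so that their locations cost a constant number of bits each on average.

## 4 Related Work

### 4.1 Expressive power of pattern counts

**Network features.** Barceló et al. [14] characterise message passing with rooted homomorphism counts, and Jin et al. [15] compare such features with subgraph counts. Which restricted classes determine graphs by homomorphism counts is studied in [8, 9, 17]. Chen et al. [16] show that three adaptively chosen homomorphism counts identify a graph. They also show that no fixed finite set of counts decides properties such as planarity. Theorem 3.1 concerns infinite collections of injective patterns, including spanning ones.

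**Separating invariants.** The closest earlier work we know is that of Mikkonen and Buchwalder [12], who study bounds for minimal separating sets of graph-level subgraph counts. We are not aware of earlier matching bounds on the number of motifs or graphlets, with or without message passing.

**Reconstruction.** Hartman et al. [13] reconstruct certain classes of graphs from the vertex orbit counts of their proper graphlets. Nýdl [10] showed that, for every $c<1$, induced subgraph counts on $cn$ vertices fail to determine some arbitrarily large graphs. In particular, the counts of all graphlets on $n/2$ vertices would not give our upper bound, although their number has the right exponent. Our patterns may have $n$ vertices, so our upper bounds do not bear on the Reconstruction Conjecture.

### 4.2 Sources of the techniques

The parity constructions descend from [6]. A gadget admitting only even permutations, combined with a deletion that makes two parts interchangeable, appears in Ivanov's construction of graphs with many common cards [7]. We use this mechanism for all proper subgraphs of $F$ at once, and hide the parity from message passing.

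The constant in Lemma 3.4 parallels the $n/2+O(1)$ bound on quantifier depth of Pikhurko, Veith and Verbitsky [11]. Appendix A.4 borrows the smaller-half principle [21], degree reduction [19], and the separate treatment of components in simply exponential canonical labelling [18]. It also uses the theorem that a strictly decreasing chain of subgroups of $S_n$ has at most $3n/2$ steps [5].

## 5 Conclusion

A universal GSN must use patterns containing every graph, and needs far more graphlets than motifs. These are worst-case statements, compatible with the success of small collections on real data. It remains open whether $\log N_{\rm mo}(n)/(n\log n)$ converges, and whether its value depends on the GSN variant.

## A Deferred Proofs

### A.1 Forcing a subgraph into every separating pattern

Fix a nonempty graph $F$ without isolated vertices. Declare an independent set of its vertices *outer*, and the rest *inner*. An *assembly* is a union of copies $F_0,\dots,F_{r-1}$ of $F$, with $r\ge3$. Copies may share a vertex only if it represents the same outer vertex of $F$ in each.

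**Proposition A.1.** *Every assembly is contained in two connected non-isomorphic graphs $G,G'$, with $O_F(r)$ vertices and edges, such that the following holds. If $\mathcal H$ separates them, some $H\in\mathcal H$ has an occurrence in $G$ or $G'$ that, for all but at most one $u$, contains all inner vertices of $F_u$ and, if $H$ is a motif, all edges of $F_u$.*

*Proof.* **Construction.** A *fragment* is a subgraph of $F$ containing all outer vertices. It may be empty if there are none. Let $\Phi$ be the set of fragments and $q=|\Phi|$. Fixing one enumeration of $\Phi$ gives each bijection $\omega:[q]\to\Phi$ a parity in $\mathbb F_2$. For each $u\in\mathbb Z_r$, add the following to the assembly.

- For each $\varphi\in\Phi$, a copy $\varphi_u$ with fresh inner vertices and the outer vertices of $F_u$. For $\varphi=F$, use $F_u$ itself.
- A *handle* $y_{u,\varphi}$ adjacent to all inner vertices of $\varphi_u$.
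- For each $\omega$, an *ordering vertex* $w_{u,\omega}$ and $q$ *pointers*. The $j$th pointer is adjacent to $w_{u,\omega}$ and $y_{u,\omega(j)}$.
- Two *links* $\ell_{u,\alpha}$ and four *switches* $s_{u,\alpha,\beta}$, for $\alpha,\beta\in\mathbb F_2$. The switch is adjacent to $\ell_{u,\alpha}$, to $\ell_{u+1,\beta}$, and to all $w_{u,\omega}$ of parity $\alpha+\beta$.

In $G'$, join $s_{0,\alpha,\beta}$ to $\ell_{1,\beta+1}$ instead of $\ell_{1,\beta}$.

There is one *kind* of vertex for each vertex of $F$, one for each pointer index, and one each for handles, ordering vertices, links and switches. Number the kinds from 1, and attach $k+1$ leaves to every vertex of kind $k$. This completes $G$ and $G'$. They are connected and have size $O_F(r)$. In all maps below, leaves follow their parents in a fixed order.

**Non-isomorphism.** The leaves force any isomorphism to preserve kinds. The kinds of the inner neighbours of a handle, and of their neighbours, determine its fragment. Hence an isomorphism maps $w_{u,\omega}$ to some $w_{u',\omega}$, and preserves the set of switches with $\alpha=\beta$. These switches and the links induce two cycles in $G$ but one in $G'$. So $G\not\simeq G'$.

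**Reductions.** Adding 1 to all indices $\alpha,\beta$ is a common automorphism, and the group it generates makes the pair matched. Let *unit $u$* consist of the inner vertices, handles, ordering vertices, pointers and switches with index $u$, together with their leaves. No edge joins different units.

To *reduce* unit $u$ to $\varphi$, delete from $F_u$ the vertices and edges outside $\varphi$. We claim that if $\varphi\ne F$, the reduced graphs have an isomorphism preserving every fibre outside unit $u$.

Exchange the reduced $F_u$ with $\varphi_u$, and exchange their handles. Extend this transposition to the ordering vertices and pointers of the unit. This reverses the parity of every ordering. Complete the map as follows.

- If $u=0$, send $s_{0,\alpha,\beta}$ to $s_{0,\alpha,\beta+1}$.
- If $1\le u<r$, flip the links with indices $1,\dots,u$. Flip both coordinates of the switches with indices $1,\dots,u-1$, and send $s_{u,\alpha,\beta}$ to $s_{u,\alpha+1,\beta}$.

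Fix all other vertices. In either case the switches of unit $u$ change parity, the other switches keep theirs, and the switch–link edges of $G$ map to those of $G'$. This proves the claim. The map fixes the outer vertices and the inner vertices of other units, so it remains an isomorphism when other units are also reduced.

**Totals.** Fix a feature of a motif $H$ and a site. Choose $u_0$ so that the site meets no unit other than $u_0$. The *trace* of an occurrence records, for each $u\ne u_0$, the fragment formed by the outer vertices and the part of $F_u$ that the occurrence contains.

For a tuple $\boldsymbol\varphi$ of fragments, the occurrences with trace contained in $\boldsymbol\varphi$ are exactly those in the correspondingly reduced graph. By the claim, they contribute equally to the total in $G$ and $G'$, unless $\boldsymbol\varphi=(F,\dots,F)$. By induction on inclusion, the same holds for occurrences with trace exactly $\boldsymbol\varphi$.

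For a graphlet, use only induced fragments, and let the trace record only the inner vertices present. The reduced graphs are then induced subgraphs, and the same argument applies. Thus totals can differ only if some occurrence has full trace. Lemma 2.1 completes the proof. ∎

### A.2 Proof of Theorem 3.1 and of the lower bound in Theorem 3.5

*Proof of Theorem 3.1.* By adding a universal vertex, we may assume that $F$ has no isolated vertices. Apply Proposition A.1 with no outer vertices and $r=3$. Each $F_u$ is induced in both graphs, so every separating collection has a member with an induced copy of $F$. ∎

*Proof of the lower bound in Theorem 3.5.* Let $F$ be a path with two edges, whose endpoints are outer. For each labelled bipartite graph $K\subseteq[s]\times[s]$ with $4s$ edges, subdivide every edge once and discard isolated vertices. This is an assembly with $r=4s$. For a suitable $s=\Theta(n)$, the resulting graphs have at most $n$ vertices and $n$ edges.

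An $n$-universal $\mathcal H$ therefore contains a motif $H$, with at most $n$ vertices and $n$ edges, that contains the subdivision of $K-e$ for some edge $e$. We recover $K$ from $H$, the edge set of this subdivision, a partial map from the $2s$ labels to $V(H)$, and $e$. Hence
$$|\mathcal H|\cdot2^n(n+1)^{2s}s^2\ \ge\ \binom{s^2}{4s}\ \ge\ (s/4)^{4s},$$
which gives $\log|\mathcal H|\ge2s\log s-O(n)$. ∎

### A.3 Proof of the upper bound in Theorem 3.3

Let $n$ be large, and let $G\not\simeq G'$ have at most $n$ vertices. We find a connected graph with different induced counts in them that a fixed decoder can recover from $n^2/8+O(n^{9/5})$ bits. The set of all connected graphs with such a description is then $n$-universal.

For a connected graph $C$, let $w(C)$ be its multiplicity as a component of $G$ minus that in $G'$. Let $\mathcal C$ contain one representative of each isomorphism class with $w\ne0$. It is nonempty. Put $\delta=n^{-1/5}$ and $\ell=\lceil\delta^{-1}\log n\rceil$.

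**Roots and colours.** Let $p(k)$ be the largest number of distinct sets $N(v)\cap B$, $v\in V(C)$, over $C\in\mathcal C$ and $B\subseteq V(C)$ with $|B|\le k$. This function is nondecreasing and at most $n$. Hence some $1\le j\le\lceil1/\delta\rceil$ satisfies
$$p((j+1)\ell)\le p(j\ell)+\delta n.$$
Let $p=p(j\ell)$, attained by a set of size $L$ with $1\le L\le j\ell$.

Let $\Sigma_0$ consist of all $Y=(C,b_1,\dots,b_L)$ with $C\in\mathcal C$ and distinct *roots* $b_i\in V(C)$. Set $w(Y)=w(C)$. Then $M=|\Sigma_0|\le2n^L$, so $\log M=O(n^{2/5}\log^2n)$.

The *type* of a vertex $v$ is $\{i:v\sim b_i\}$. Give $b_i$ its own colour $i$, and colour every other vertex by its type. Call $Y$ *good* if it has at least $p-\delta n$ types. A good $Y$ has the following property.

> (∗) For any set $D$ of at most $\ell$ vertices, the number of distinct pairs $(\mathrm{type}(v),N(v)\cap D)$ exceeds the number of types by at most $2\delta n$.

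Call the components of $Y[\{\emptyset\}]$ *remote*. Below, $T$ is a set of colours that contains all root colours and does not contain $\emptyset$. Let $Y\langle T\rangle$ be the subgraph induced by the vertices of $Y[T]$ and all remote components with a neighbour in $Y[T]$. Every component of $Y\langle T\rangle$ contains a root.

**Step 1: keeping only good graphs.** Fix a member of $\Sigma_0$ with $p$ types. Every member that is not good lacks at least $\delta n/2$ of its nonempty types. By random sampling and a union bound, some set $T_0$ of $O(\delta^{-1}\log(2M))$ of these types is realised in full only by good members. Let $\Sigma_1\ne\emptyset$ consist of the members realising all types in $T_0$.

**Step 2: fixing the remote components.** For a connected graph $K$ and a nonempty set $A$ of colours other than $\emptyset$, let $f_Y(K,A)$ count the remote components isomorphic to $K$ that have a neighbour of every colour in $A$. This is determined by $Y\langle T\rangle$ whenever $A\subseteq T$.

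Starting from $\Sigma_1$, test these quantities as in Lemma 3.4 until all those with $|A|\le\log(2n+1)$ are constant. Let $\Sigma_2$ be the surviving family. The tests involve a set $T_1$ of $O(\log n\log M)$ colours.

Any $X,Y\in\Sigma_2$ have the same number of remote components isomorphic to $K$. To see this, for $B\neq\emptyset$ let $\nu(B)$ be the difference between their numbers of such components whose set of neighbouring colours is exactly $B$. Every remote component has a neighbour, by connectivity. Choose $\nu(\emptyset)$ to make the sum of $\nu$ zero. The support of $\nu$ has size at most $2n+1$, and $\hat\nu(A)=0$ whenever $|A|\le\log(2n+1)$. Lemma 2.2 gives $\nu=0$.

**Step 3: isolating one graph.** Apply Lemma 3.4 to $\Sigma_2$, obtaining $X$ and a set $T_2$. Let $T$ consist of the root colours and $(T_0\cup T_1\cup T_2)\setminus\{\emptyset\}$.

If $X\langle T\rangle$ is disconnected, take a shortest path $v_0,\dots,v_k$ in $X$ joining two of its components. For $2\le i\le k-2$, the vertex $v_i$ is adjacent to no root, since otherwise there would be a shorter such path. So these vertices have colour $\emptyset$. Adding at most two colours to $T$ brings in the whole path and reduces the number of components. After adding at most $2L$ colours, $X\langle T\rangle$ is connected, and
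$$|T|\le n/2+O(n^{3/5}\log^2n).$$

Suppose $Y\in\Sigma_0$ and $Y\langle T\rangle\simeq X\langle T\rangle$. Then $Y\in\Sigma_2$, because $T\supseteq T_0\cup T_1$. By Step 2 and cancellation, the omitted remote components of $X$ and $Y$ can be paired isomorphically. So $Y[T\cup\{\emptyset\}]\simeq X[T\cup\{\emptyset\}]$, and Lemma 3.4 gives $Y\simeq X$. In particular, $w(Y)=w(X)$. It follows that
$$\mu(R)=\sum_{Y\in\Sigma_0:\ Y\langle T\rangle\simeq R}w(Y)$$
is nonzero at $R_0=X\langle T\rangle$.

**Step 4: finding the graphlet.** Here all embeddings are induced, and embeddings of rooted graphs preserve the roots, and hence the colours. Among the rooted graphs with $\mu\ne0$ into which $R_0$ embeds, choose $R=Y\langle T\rangle$ with the most vertices. Since it contains $R_0$, its roots lie in one component, so it is connected. It also realises $T_0$, so $Y$ is good.

An embedding of $R$ into any $Z\in\Sigma_0$ has its image in $Z\langle T\rangle$. Indeed, every vertex of $R$ with colour $\emptyset$ is joined, through vertices of that colour, to a vertex with colour in $T$. If $H$ is the graph underlying $R$, summing over the images of the roots gives
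$$\mathrm{emb}(H,G)-\mathrm{emb}(H,G')=\sum_{R'}\mu(R')\,\mathrm{emb}(R,R')=\mu(R)\,|\mathrm{Aut}(R)|\ne0.$$
The sum is over isomorphism classes, and the second equality uses the maximality of $R$.

**Step 5: describing it.** The graph $R$ has $k\le|T|+1$ types. It inherits (∗) from $Y$, since each type absent from $R$ accounts for at least one absent pair.

Choose one representative of each type. Record the order of $H$ and each vertex's representative in $O(n\log n)$ bits. Record the graph on the representatives in $\binom k2$ bits.

Partition the representatives, and separately the other vertices, into groups of size at most $\ell$, using at most $n/\ell+2$ groups in all. For each group $D$, list the sets $N(v)\cap D$ that differ from the corresponding set for the representative of $v$. By (∗), there are at most $2\delta n$. For each vertex, record a pointer into this list, or that it agrees with its representative. This costs $O(\delta n\ell+n\log n)=O(\delta n\ell)$ bits per group.

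The groups of representatives reveal all adjacencies involving a representative. The other groups then reveal the rest. The total length is $\binom k2+O(\delta n^2)\le n^2/8+O(n^{9/5})$. ∎

### A.4 Proof of the upper bound in Theorem 3.5

It suffices to treat pairs $G\not\simeq G'$ with exactly $n$ vertices, for large $n$, and take a union over the orders. Bounded orders are handled by all connected graphs of bounded size.

Let $\mathcal X$ be the set of graphs on $[n]$ isomorphic to $G$ or $G'$. We identify them with their adjacency matrices and call the elements of $[n]$ *positions*. A *query* prescribes one entry. Diagonal entries are always zero, so queries on them are omitted. The *survivors* are the members of $\mathcal X$ satisfying all queries made so far.

**Proposition A.2.** *There are $O(n\log n)$ queries with exactly one survivor, such that a fixed decoder can recover the set of queried pairs from $O(n\log n)$ bits.*

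**The proposition implies the bound.** Let $Q_0,Q_1$ be the pairs prescribed to be 0 and 1. The number of bijections $[n]\to V(G)$ that satisfy the queries is
$$\sum_{Z\subseteq Q_0}(-1)^{|Z|}\,\mathrm{inj}\big(([n],Q_1\cup Z),G\big),$$
where $\mathrm{inj}$ counts injective homomorphisms. This number is positive for exactly one of $G,G'$. Hence some graph $H$ on $[n]$ with $E(H)\subseteq Q_0\cup Q_1$ has different counts in them. Over all descriptions, there are $2^{O(n\log n)}$ candidates for $H$.

To obtain connected patterns, use $\hom(H,\cdot)=\sum_P\mathrm{inj}(H/P,\cdot)$, summed over partitions of $V(H)$, and its Möbius inverse [20, Chapter 5]. Quotients with loops contribute zero. Homomorphism counts multiply over components. Thus $\mathrm{inj}(H,\cdot)$ is a polynomial in the counts of connected quotients of induced subgraphs of $H$. There are at most $(n+1)^n$ of these, and one has different counts in $G,G'$. This proves $N_{\rm mo}(n)\le2^{O(n\log n)}$.

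*Proof of Proposition A.2.* Put $t=\lceil\log n\rceil$. We maintain a partition of $[n]$ into *cells*, initially one. A cell is *large* if it has at least $4t$ elements, and *small* otherwise. Let $\Gamma$ be the group of permutations preserving every cell. Let $b$ be the number of $\Gamma$-orbits in $\mathcal X$ that contain a survivor. Initially $b=2$, and queries never increase it. The first three phases make all cells small while keeping $b\le2^{O(n)}$.

**The cost of a split.** Suppose a $\Gamma$-equivariant rule assigns at most $\beta$ subsets of a cell to each graph in these orbits, and assigns the set $U$ to every survivor. Then splitting off $U$ multiplies $b$ by at most $\beta$. Indeed, among survivors $\gamma X$ in one orbit, $\gamma^{-1}U$ takes at most $\beta$ values. Two survivors with the same value differ by a permutation in $\Gamma$ that preserves $U$.

**Cuts.** For $K\subseteq[n]$ and a cell $T$, group the positions of $T$ by their columns in the submatrix $K\times T$ of $X$. Let $d_X(K,T)$ be the number of positions outside a largest class. Let $d(K,T)$ be its maximum over the survivors.

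If $1\le s=d(K,T)\le|T|/2$, we can *cut $T$ by $K$*. Choose a survivor attaining $s$, and let $U$ be the complement of a largest class. Let $U'$ be the first $\min(s+1,|T|-s)$ positions of $T\setminus U$. Query $K\times(U\cup U')$ with the values of that survivor, and split off $U$. This takes at most $3s|K|$ queries.

In every remaining survivor, $T\setminus U$ is a largest class. This is immediate if $U'=T\setminus U$. Otherwise, a largest class omits at most $s$ positions, so it contains the $s+1$ equal columns of $U'$. It therefore omits exactly $U$.

**Phase 1: balanced rows.** While $d(\{i\},T)\ge t$ for some position $i$ and cell $T$, cut $T$ by $\{i\}$. Both parts have at least $t$ elements, so there are at most $n/t$ cuts. Each has $\beta\le2n$, as $U$ is the set of zeros or ones of some row in $T$. A position lies in the smaller part $U$ at most $\log n$ times, so there are at most $3n\log n$ queries.

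From now on, in every survivor, every row takes its minority value fewer than $t$ times on every cell. For large $T$, write $m_X(i,T)$ for the majority value of row $i$. It can be read from any $2t$ entries in $T$, and is unchanged on large subcells.

**Phase 2: exceptional rows.** For large cells $S,T$, possibly equal, let $e_X(S,T)$ count the rows $i\in S$ with the less frequent value of $m_X(i,T)$. It is zero if this value is constant.

We have $e_X(S,T)<2t$. Otherwise choose $2t$ rows of each value. Together they have fewer than $4t^2\le t|T|$ minority entries in $T$, so some column contains fewer than $t$ of them. That column has more than $t$ zeros and more than $t$ ones in $S$. Since $X$ is symmetric, this contradicts Phase 1.

While some $e_X(S,T)$ is positive, fix $S,T$ and choose a survivor maximising it, with value $s$. Let $U$ be its $s$ exceptional rows, and $U'$ the first $s+1$ other rows of $S$. Query these rows on the first $2t$ positions of $T$, with the values of that survivor. By maximality, $U$ is exactly the set of exceptional rows in every remaining survivor. Split it off, with $\beta=1$. This takes at most $6ts$ queries and moves $s$ positions into a small cell.

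Afterwards $m_X(i,T)$ is constant on each large $S$. Denote it by $m_X(S,T)$. It is symmetric in $S,T$, since more than three quarters of the entries of $S\times T$ equal it. Define a graph $D_X$ on the positions in large cells by joining distinct $i\in S$ and $j\in T$ when $X_{ij}\ne m_X(S,T)$.

**Phase 3: removing large cells.** While a large cell remains, apply (a) if possible, and otherwise (b).

(a) Suppose $d(K,T)>0$ for a small cell $K$ and a large cell $T$. If $d(K,T)<2t$, cut $T$ by $K$. The largest class is a strict majority, so $\beta=1$.

Otherwise, cut by the shortest initial segment $K'$ of $K$ with $d(K',T)\ge t$. Adding a row increases $d$ by less than $t$, so $d(K',T)<2t$. Listing the complements of the strict majority classes for all subsets of $K$ gives $\beta\le2^{4t}$.

In either case, at most $12ts$ queries move $s$ positions into a small cell. In the second case $s\ge t$, so it occurs at most $n/t$ times.

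(b) Now every row in a small cell is constant on each large cell, in every survivor. Let $z$ be the largest order of a component of $D_X$ over all survivors. Choose a survivor $X$ and a connected set $Z$ in $D_X$ of size $\min(z,t)$. With the values of $X$, query all pairs in $Z$. For each edge $ij$ of a spanning tree of $D_X[Z]$, also query row $i$ on the first $2t$ positions of the cell of $j$. These at most $3t|Z|$ queries ensure that the tree lies in $D_Y$ for every remaining survivor $Y$.

*If $z<t$*, split $Z$ into singletons. This does not increase $b$. To see why, suppose that two survivors satisfy $\gamma X=Y$ with $\gamma$ in the old group. By maximality, $Z$ is a component of both $D_X$ and $D_Y$. Also $m_X=m_Y$, so $D_X[Z]=D_Y[Z]$. Thus $\gamma|_Z$ is a cell-preserving isomorphism between the components $Z$ and $\gamma Z$ of $D_Y$. Extend it to a permutation $\rho$, using its inverse on $\gamma Z$ if $\gamma Z\ne Z$, and the identity elsewhere. Then $\rho$ preserves the cells and $D_Y$, and fixes all small cells pointwise. As (a) does not apply, $\rho$ is an automorphism of $Y$. So $\rho^{-1}\gamma$ maps $X$ to $Y$ and fixes $Z$ pointwise, as required.

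*If $z\ge t$*, split off one position of $Z$, with $\beta\le n$. All of $Z$ will lie in small cells before (b) is used again. Otherwise, at that time, some tree edge would join a position $i$ in a small cell to a position in a large cell $T$. That edge is a minority entry of row $i$ on $T$, so (a) would apply. Hence the sets $Z$ in different uses of (b) are disjoint, and the present case occurs at most $n/t$ times.

**The cost of Phases 1–3.** Each position passes from a large cell to a small one only once. So we have made $O(n\log n)$ queries, and
$$b\le2\,(2n)^{n/t}\,(2^{4t})^{n/t}\,n^{n/t}\le2^{7n+1}.$$
To describe the queried pairs, first give an ordering of $[n]$ in which every cell that ever occurred is an interval. The words "first" and "initial" above continue to refer to the natural order. Each step refines the partition, so there are fewer than $n$ steps. Each is specified by a constant number of intervals and integers, except that (b) also needs $Z$ and its tree, costing $O(|Z|\log n)$ bits. The total is $O(n\log n)$ bits.

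**Phase 4: small cells.** Freeze the partition, $\Gamma$ and $b$. Now $|\Gamma|\le(4t)^n$. Choose representatives $X_1,\dots,X_b$ of the orbits, and let
$$\Omega=\{(k,\gamma)\in[b]\times\Gamma:\gamma X_k\text{ is a survivor}\}.$$
A *halving query* takes a pair on which the survivors disagree, and prescribes a value taken by at most half of $\Omega$. At most $\log(b|\Gamma|)=O(n\log\log n)$ such queries can be made.

A *block* is the set of pairs between two cells or within one cell. It is $\Gamma$-invariant and has at most $16t^2$ pairs. To *settle* a block, make halving queries in it until all survivors agree on it. First settle every block containing a pair queried in Phases 1–3. Then, while at least two survivors remain, settle an additional block on which they disagree.

Only $O(n)$ additional blocks are needed. Before and after each one, let $W$ be the union of the settled blocks. All queries lie in $W$, so the survivors are exactly the members of $\mathcal X$ with a certain restriction to $W$. Let $\Gamma_W\le\Gamma$ be the stabiliser of that restriction. For each $k$, the set $\{\gamma:(k,\gamma)\in\Omega\}$ is empty or a coset of $\Gamma_W$. Hence
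$$|\Omega|=b_W\,|\Gamma_W|,$$
where $b_W\le b$ counts the nonempty sets. As $W$ grows, neither $b_W$ nor $\Gamma_W$ grows. Each additional block at least halves $|\Omega|$, so it either replaces $\Gamma_W$ by a proper subgroup or at least halves $b_W$. The former happens at most $3n/2$ times by [5], and the latter at most $7n+1$ times.

Naming the additional blocks therefore costs $O(n\log n)$ bits. The decoder then knows the final $W$, which has $O(n\log^3n)$ pairs. The halving queries form a subset of $W$ of size $O(n\log\log n)$, and such a subset can be named in $O(n(\log\log n)^2)$ bits. Exactly one survivor remains, which proves the proposition. ∎
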